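# Cake for Three: Every Parity Measure Can Level Down, and Only Quotas Never Cherry-Pick

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier optimized under a group fairness measure may make avoidable mistakes inside a group. For two labels, Favier and Calders showed that some measures force this behavior, while Demographic Parity, Equal Opportunity and Equal Risk never do. We show that this safe list disappears with three or more labels. The binary notion of cherry-picking then splits in two. A model *levels down* if some of its errors on a group can be removed without adding others, and it *cherry-picks* if this can be done without changing how often each label is assigned. We prove that every continuous parity measure on confusion matrices that can tell two Pareto-optimal models apart forces levelling down, for some population and some misclassification costs. Among analytic measures, the only ones that never force cherry-picking are functions of the selection rates and base rates. Finally, with $n$ labels, equalizing $n$ independent statistics forces levelling down for almost every cost matrix near the 0-1 loss, and the number $n$ is sharp. All our counterexamples have equal base rates and survive small perturbations.

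## 1 Introduction

Group fairness is usually enforced by choosing a statistic of the confusion matrix and penalizing its difference between groups. An optimizer can close such a gap by passing over good candidates in favor of worse candidates from the same group. Favier and Calders [1] proved that this *cherry-picking* can be the only optimal behavior. They also proved that several popular measures are immune to it, whatever the population and the evaluation metric.

A practitioner therefore needs to know which measures are safe to optimize. The cake-cutting framework of [1] allows any number of labels, but its fairness results concern two. We answer the question for three or more labels, where the answer is very different.

- **No useful measure is safe from levelling down** (Theorem 1). We assume only that the statistic is continuous and is not constant on Pareto-optimal models with given base rates. It need not be linear, monotone, differentiable or scalar.
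- **Only quotas are safe from cherry-picking** (Theorem 2). An analytic measure is safe exactly when it ignores which individuals receive a label and looks only at how many do, and at the base rates.
- **The costs need not be adversarial** (Theorems 3 and 4). Equalizing one recall, precision or $F_1$ score per class forces levelling down for almost all costs near the 0-1 loss. Demographic Parity avoids it exactly when the costs satisfy the triangle inequality.

The third label matters for a simple reason. With two labels, if one type of error costs nothing, a constant model is optimal. With three, an error can be free while all labels remain useful. An optimizer will use a nearly free error to close any gap that this error affects. A safe measure must therefore ignore each type of error in turn, and so it must ignore the model.

## 2 Understanding Cherry-Picking with Three Labels

**Example 1.** You place the students of a language school in levels 1, 2 and 3. Placing a student of level $i$ in level $j$ costs $(i-j)^2$. The school asks for Equal Opportunity at level 2: women and men of that level should be placed correctly equally often.

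There are 200 women and 200 men, and both groups have level counts $(95,45,60)$. Your test separates them into the five blocks below. Let $\Delta$ be the number of correctly placed women of level 2, minus the same number for men. The table gives the contribution of each placement to the quantity "total cost $+\,3\Delta$".

| Group | Level counts | Level 1 | Level 2 | Level 3 |
|---|---|---|---|---|
| women | (35, 35, 30) | **155** | 170 | 175 |
| women | (60, 10, 30) | 130 | **120** | 250 |
| men | (93, 22, 1) | **26** | 28 | 394 |
| men | (1, 10, 1) | 14 | **−28** | 14 |
| men | (1, 13, 58) | 245 | 20 | **17** |

The bold placement uniquely minimizes this quantity, even among randomized placements, and it has $\Delta=0$. It is therefore the unique optimal fair model. It also uniquely minimizes the average cost plus $\lambda$ times the absolute gap in recall, for every $\lambda\ge 27/80$.

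Now compare the two blocks of women. They have the same size and the same chance of level 3, and the first is clearly stronger. The model sends the first block to level 1 and the second to level 2. Exchanging them would remove 50 errors, add none, and leave every class size unchanged.

With two labels, Equal Opportunity never forces such an inversion [1, Theorem 8]. To describe the general case, call it an *error of type* $(i,j)$ when true label $i$ is predicted as $j\ne i$.

**Definition 1.** A model *levels down* on a group if another model on that group makes no more errors of any type, and fewer errors of some type. It *cherry-picks* on the group if this other model can be chosen to assign each label at the same rate.

For two labels and under aleatoric uncertainty, both notions agree with the cherry-picking of [1] up to null sets. Indeed, threshold rules are Pareto-optimal [1, Theorem 6], and any other rule is improved by a threshold rule with the same selection rate. For more labels, cherry-picking is the stronger objection, since no policy on how many people should receive each label can explain it.

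## 3 Related Works and Contributions

### 3.1 On Fairness in Machine Learning

For the usual binary criteria, optimal fair classifiers are described in [2, 3, 4]. Under linear constraints they minimize a loss shifted by Lagrange multipliers [5], and the same holds with many labels [6, 7, 8]. These results describe the optimum for a given criterion. We ask which criteria have acceptable optima on every population. Our Lemma 2 is a local converse of the multiplier description, valid for nonlinear measures. Theorem 1 needs a different argument, since it assumes no derivatives.

Levelling down is documented in [9, 10], and [11] proves that several specific criteria typically lead to Pareto-dominated policies. Kaplow and Shavell [12] showed that continuous non-welfarist assessments violate the Pareto principle. Their theorem concerns the *ranking* of two alternatives, whereas ours concern the *optimum*. The difference matters: binary Equal Opportunity ranks some dominated models above better ones, yet never requires choosing a dominated one. Our results also differ from the incompatibility theorems [13, 14], which need several criteria and unequal base rates.

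### 3.2 On Cherry-Picking

Within-group unfairness can be forced by Equal Odds [2], by Predictive Parity and Sufficiency [15, 16, 17], and by measures based on expected utilities of decision subjects [18]. The closest result is [1, Theorem 9], which treats differentiable, strictly monotone scalar statistics and uses a specially constructed evaluation metric. All these results concern two labels. We treat statistics with no monotonicity, and we evaluate models only by their expected misclassification cost.

In the positive direction, Hu et al. [19] showed for binary outcomes that constraints which ignore the outcome admit rank-preserving optima. The easy half of Theorem 2 rests on the same observation. Our contribution is its converse.

### 3.3 On Cake-Cutting

We take from [1] the reduction to the simplex, the comparison of models by error types, and the link between Pareto-optimal models and Weller's weights [20]. Cyclic trades are a standard tool in fair division [21]. What we call *support* is known as obedience in information design [22].

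## 4 Notation & Definitions

### 4.1 Populations and Models

The labels are $[n]=\{1,\dots,n\}$. There are two groups, $A$ and $B$, with population shares $\pi$ and $1-\pi$, where $0<\pi<1$. An individual is described by the conditional distribution $t$ of their label, a point of the probability simplex $\Delta^n$. A group is a probability measure $\mu_A$ or $\mu_B$ on $\Delta^n$. We assume *aleatoric uncertainty*: almost every $t$ has all coordinates positive.

A *model* is a pair $(\nu_A,\nu_B)$ of joint laws of $t$ and the predicted label, with first marginals $\mu_A,\mu_B$. Its confusion matrix on $A$ is
$$M^A_{ij}=\int t_i\,\nu_A(dt,\{j\}),$$
and similarly on $B$. The row sums are the *base rates*, and the column sums are the *selection rates*.

Let $\mathcal M$ be the set of nonnegative $n\times n$ matrices with total sum one, and let $\mathcal M^+$ be the subset with all entries positive. We write $K_j$ for column $j$ of a matrix $K$, and $\langle K,M\rangle=\sum_{i,j}K_{ij}M_{ij}$. The matrix
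$$E^{ij}=e_i(e_j-e_i)^\top$$
is the direction in which errors of type $(i,j)$ increase.

Our counterexamples consist of finitely many *blocks*. A block is a positive vector $v$, representing mass $\|v\|_1$ at the point $v/\|v\|_1$. A model is then specified by the fraction of each block that receives each label.

### 4.2 Losses

A *loss* is a matrix $L$ with zero diagonal and positive off-diagonal entries. An *$(i,j)$-blind loss*, for $i\ne j$, is defined in the same way except that $L_{ij}=0$.

Under any real matrix $K$, giving label $j$ to a vector $v$ costs $K_j\cdot v$. We use three terms.

- *Cell $j$* of $K$ is the open convex cone of vectors for which $j$ is the unique cheapest label.
- $K$ *supports* $M$ if $M_j$ lies in cell $j$ for every $j$. This is an open condition on $(K,M)$.
- Labels $j,k$ are *adjacent* under $K$ if they are exactly the cheapest labels for some positive vector. When $K_j\neq K_k$, adjacency survives small changes of $K$.

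### 4.3 Transfers

For a given model, the subpopulations of $A$ with predicted label $j$ generate the convex cone
$$\Gamma_j=\Big\{\int h(t)\,t\;\nu_A(dt,\{j\}) : h\ge0\text{ bounded and measurable}\Big\}.$$
The model *allows the transfer of $v$ from $j$ to $k$* if $v$ lies in the interior of $\Gamma_j-\Gamma_k$. In that case we can relabel people in both directions so that column $j$ of $M^A$ loses $sv$ and column $k$ gains $sv$, for small $s>0$. Finitely many allowed transfers can be performed at once. This gives three tests.

- **(T1)** If $e_i$ can be transferred from $j$ to $i$, the model levels down.
- **(T2)** If $e_1-e_2$ can be transferred from 2 to 1, the model cherry-picks.
- **(T3)** If, for some $u$, we can transfer $e_1+u$ from 2 to 1, $e_2+u$ from 3 to 2, and $e_3+u$ from 1 to 3, the model cherry-picks.

The respective changes in $M^A$ are $-sE^{ij}$, $-s(E^{12}+E^{21})$ and $-s(E^{12}+E^{23}+E^{31})$. The last two preserve column sums.

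## 5 The Fairness Optimization Problem

**Definition 2.** A *statistic* is a function $F\colon\mathcal M\to\mathbb R^m$ that is continuous on $\mathcal M^+$. A model is *fair* if $F(M^A)=F(M^B)$.

The values outside $\mathcal M^+$ are arbitrary, so any convention for the precision of an unused label is allowed.

**Definition 3.** An *instance* is a tuple $(\pi,\mu_A,\mu_B,L)$. The *risk* of a model is $\langle L,\pi M^A+(1-\pi)M^B\rangle$. For a fixed norm and $\lambda\in(0,\infty]$, the *fairness problem* is to minimize
$$\text{risk}+\lambda\,\|F(M^A)-F(M^B)\|,$$
where $\lambda=\infty$ means that fairness is a hard constraint.

**Definition 4.** A statistic *forces levelling down* if there is an instance such that, for all sufficiently large $\lambda$ including $\infty$, the problem has solutions and every solution levels down on $A$. We add "under $L$" when the loss is prescribed. *Forcing cherry-picking* is defined in the same way.

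All our counterexamples use the following lemma. As a result, they all have equal base rates, and they all persist on nearby instances, including ones with smooth densities.

**Lemma 1.** Fix an instance and a finite list of transfers. Suppose that a *reference model* has risk $r$ and the same confusion matrix on both groups. Suppose also that, among models of risk at most $r$,

- (a) all have $M^A,M^B\in\mathcal M^+$;
- (b) all fair ones allow every transfer in the list.

Then, for all sufficiently large $\lambda\le\infty$, solutions exist and each allows every listed transfer. For each such finite $\lambda$, the same holds on a neighborhood of the instance, with the weak topology on $\mu_A,\mu_B$.

*Proof.* See the Appendix.

Let $f$ be a linear combination of the coordinates of $F$. A *gradient* of $f$ at $M$ is a matrix $G$ such that $f(M+D)=f(M)+\langle G,D\rangle+o(\|D\|)$ for matrices $D$ with zero row sums.

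**Lemma 2.** Let $G$ be a gradient of such an $f$ at $M\in\mathcal M^+$. Let $L$ be a loss, and suppose that both $L$ and $L'=L+G$ support $M$. Consider finitely many transfers, each moving some $v$ from some $j$ to some $k$, such that $j,k$ are adjacent under $L'$ and
$$(L'_k-L'_j)\cdot v>0.$$
Then some instance with loss $L$ satisfies the hypotheses of Lemma 1 for these transfers.

*Proof.* See the Appendix.

## 6 When Optimizing Fairness Leads to Levelling Down

Call $M\in\mathcal M^+$ a *Weller matrix* if there are positive weights $w$ such that
$$w_lM_{ll}>w_kM_{kl}\qquad\text{for all }k\ne l. \tag{1}$$
These are essentially the matrices of the Pareto-optimal models of [1]. If (1) holds, then $M$ maximizes the weighted accuracy $\sum_l w_lM_{ll}$ on the group whose blocks are the columns of $M$. Conversely, a maximizer of weighted accuracy that uses every label satisfies (1) weakly. Mixing its matrix with the error-free matrix shows that it is a limit of Weller matrices with the same base rates.

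**Theorem 1.** Let $n\ge3$. If a statistic takes different values at two Weller matrices with the same base rates, then it forces levelling down. The group share $\pi$ can be prescribed arbitrarily.

Say that $M\in\mathcal M^+$ is *$(i,j)$-free* if some $(i,j)$-blind loss supports it. We first show that a safe statistic must ignore free errors, and then that there are enough free errors to connect all Weller matrices.

**Lemma 3.** Let $M$ and $N=M+sE^{ij}$, with $s>0$, lie in $\mathcal M^+$ and be supported by the same $(i,j)$-blind loss $L^0$. If $F(M)\ne F(N)$, then $F$ forces levelling down, for any prescribed $\pi$.

*Proof.* Write $N_i$ as a sum of $n$ linearly independent positive vectors in cell $i$ of $L^0$, which we call the *pieces*. This is possible because the cell is an open cone.

For small $\delta>0$, obtain a loss from $L^0$ by setting entry $(i,j)$ to $\delta$. The blocks of $B$ are the columns of $N$. The blocks of $A$ are the pieces, the columns $N_l$ for $l\ne i,j$, and the two vectors
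$$z=se_i+\delta N_i,\qquad M_j-\delta N_i,$$
whose sum is $N_j$. The reference model gives each block the label of the column it came from. Its matrix is $N$ on both groups.

Let $\delta\to0$ along a sequence, and take models whose risk is at most that of the reference. Pass to a subsequence along which the fractions defining them converge. At $\delta=0$ the reference gives every block a cheapest label, so the limit model must do so too. This label is unique for every block except $z=se_i$, whose cheapest labels are $i$ and $j$.

It follows that $M^B\to N$, that $M^A$ converges to a point of the segment $[M,N]$, and that the fraction of each piece labelled $i$ tends to one. Hence, for small $\delta$, condition (a) of Lemma 1 holds, and $N_i\in\operatorname{int}\Gamma_i$ for every model with risk at most that of the reference.

Suppose now that the models in the sequence are also fair and give label $j$ to no part of $z$. Then $M^A\to M$, and continuity gives $F(M)=F(N)$, a contradiction. So, for small $\delta$, every fair model with risk at most that of the reference has $z\in\Gamma_j$. Therefore
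$$se_i=z-\delta N_i\in\operatorname{int}(\Gamma_j-\Gamma_i).$$
Lemma 1 and (T1) finish the proof. ∎

**Lemma 4.** Let $n\ge3$, let $M$ be a Weller matrix with weights $w$, and let $i\ne j$. Put
$$\alpha=\max_{k\ne i,j}w_kM_{ki},\qquad \beta=\max_{k\ne i,j}w_kM_{kj}.$$
If $\beta M_{ji}<\alpha M_{jj}$, then $M$ is $(i,j)$-free.

*Proof.* Let $k$ attain $\alpha$. By the hypothesis and (1), we can choose $u_j$ with
$$\beta/M_{jj}<u_j<\min(w_j,\ \alpha/M_{ji}).$$
Take $u_k$ slightly larger than $w_k$, and put $u_l=w_l$ for $l\notin\{i,j,k\}$. Consider the maximum of $u_lt_l$ over $l\ne i$. For $t=M_b$ with $b\ne i$, it is attained only at $l=b$. For $t=M_i$, it is attained only at $l=k$.

Define the linear scores
$$
\begin{aligned}
s_i(t)&=u_kt_k+\delta(w_it_i-w_kt_k),\\
s_j(t)&=u_jt_j+\delta w_it_i,\\
s_l(t)&=u_lt_l\qquad(l\ne i,j).
\end{aligned}
$$
At $\delta=0$, each column $M_b$ has its unique top score at label $b$, except that labels $i$ and $k$ tie on $M_i$ and on $M_k$. By (1), a small $\delta>0$ breaks these ties in favor of $i$ and $k$ respectively.

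Set $L^0_{ab}=s_a(e_a)-s_b(e_a)$. Minimizing $L^0_b\cdot t$ over $b$ is the same as maximizing $s_b(t)$, so $L^0$ supports $M$. Its diagonal and its entry $(i,j)$ vanish. Every other entry equals $\delta w_i$, $\delta w_k$ or some $u_a$, and is positive. ∎

*Proof of Theorem 1.* Suppose that $F$ does not force levelling down with the given $\pi$. Support is an open condition. So, by Lemma 3, $F$ is locally constant, and hence constant, on every segment of $(i,j)$-free matrices in direction $E^{ij}$.

Let $M$ be a Weller matrix and fix $i\ne j$. By *lowering* $M_{ij}$ we mean moving in direction $-E^{ij}$ inside $\mathcal M^+$. Lowering $M_{ij}$ or $M_{ji}$ preserves (1), the base rates, $\alpha$ and $\beta$. Lemma 4 gives
$$\beta M_{ji}<\alpha M_{jj}\ \Rightarrow\ (i,j)\text{-free},\qquad
\alpha M_{ij}<\beta M_{ii}\ \Rightarrow\ (j,i)\text{-free}.$$
At least one of these inequalities holds, because (1) implies $M_{ij}M_{ji}<M_{ii}M_{jj}$. By symmetry, assume the first.

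The first inequality does not involve row $i$. We can therefore lower $M_{ij}$ to any small $\varepsilon>0$ without changing $F$. If $\varepsilon$ is small enough, the second inequality now holds. It does not involve row $j$, so we can also lower $M_{ji}$ to $\varepsilon$. Thus, for every sufficiently small $\varepsilon$, both entries can be set to $\varepsilon$ without changing $F$ or any other off-diagonal entry.

Now take two Weller matrices with the same base rates. Process the pairs $\{i,j\}$ one at a time, choosing for each pair an $\varepsilon$ that works for both current matrices. At the end the two matrices have the same off-diagonal entries and the same row sums, so they coincide. Hence $F$ had the same value at the two original matrices. ∎

This theorem has the following consequences.

- A statistic that escapes it is of little use. Whenever the base rates agree, it declares the most accurate model fair, provided that this model uses all labels on both groups. It does so however large the gap in accuracy is.
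- If $F$ is real-analytic on $\mathcal M^+$, then either it depends there only on the base rates, or it forces levelling down. Indeed, the Weller matrices form a nonempty open subset of the positive matrices with given base rates.
- In particular, Demographic Parity, Equal Opportunity and Equal Risk all force levelling down, even when they are imposed for a single label.

## 7 When Optimizing Fairness Leads to Cherry-Picking

Call $F$ a *quota statistic* if it depends only on the row and column sums. Demographic Parity is the main example. Another is the ratio of the selection rate of a label to its base rate.

**Theorem 2.** Let $n\ge3$, and let $F$ be real-analytic on $\mathcal M^+$. If $F$ does not agree on $\mathcal M^+$ with a quota statistic, then it forces cherry-picking. Conversely, for a quota statistic, no solution of any fairness problem cherry-picks.

*Proof.* For the converse, undoing cherry-picking lowers the risk and leaves a quota statistic unchanged.

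For the main claim, suppose that $F$ does not force cherry-picking, and let $f$ be one of its coordinates. We show that $f$ is constant in the directions
$$T=E^{12}+E^{23}+E^{31},\qquad S=E^{12}+E^{21}.$$
The same arguments apply after any renaming of the labels.

**Step 1: trades among three labels.** Let $L^0$ be the 0-1 loss with entries $(1,2),(2,3),(3,1)$ set to zero. Put $\rho=\sum_{l>3}t_l$. Labels $1,2,3$ then cost
$$t_2+\rho,\qquad t_3+\rho,\qquad t_1+\rho,$$
and a label $l>3$ costs $\|t\|_1-t_l$. Every cell contains positive vectors, so $L^0$ supports a nonempty open subset of $\mathcal M^+$. Labels $1,2,3$ are pairwise adjacent, and the vectors $L^0_1-L^0_2$ and $L^0_2-L^0_3$ are linearly independent.

Let $M$ lie in this open set, let $G$ be a gradient of $f$ at $M$, and suppose that $\langle G,T\rangle\ne0$. Take a small $\kappa$ with $\kappa\langle G,T\rangle<0$. Obtain a loss $L$ by replacing the three off-diagonal zeros of $L^0$ with $\kappa^2$, and put $L'=L+\kappa G$. For small $|\kappa|$, both matrices support $M$, the adjacency and independence persist for $L'$, and
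$$\langle L',T\rangle=3\kappa^2+\kappa\langle G,T\rangle<0.$$
For any $u$, the three numbers
$$(L'_1-L'_2)\cdot(e_1+u),\quad (L'_2-L'_3)\cdot(e_2+u),\quad (L'_3-L'_1)\cdot(e_3+u)$$
sum to $-\langle L',T\rangle>0$. By independence we can choose $u$ to make them equal, and hence positive. Lemma 2 applied to $\kappa f$, Lemma 1 and (T3) then show that $F$ forces cherry-picking, a contradiction.

So the derivative of $f$ in direction $T$ vanishes on an open set. By analyticity it vanishes on all of $\mathcal M^+$.

**Step 2: trades between two labels.** Let $U\subset\mathcal M^+$ be the nonempty open set on which each diagonal entry exceeds the sum of the rest of its column, and
$$M_{31}<\min(M_{12},M_{23}),\qquad M_{32}<\min(M_{21},M_{13}).$$
Take $M\in U$ and a gradient $G$ at $M$. Put $g=G_1-G_2$, so that $\langle G,S\rangle=g_2-g_1$, and suppose that this number is nonzero.

Replacing $f$ by $-f$ if needed, assume $g_1>g_2$. Then $g_2<0$ or $g_1>0$. Exchanging the names of labels 1 and 2 preserves $U$ and replaces $(g_1,g_2)$ by $(-g_2,-g_1)$. We may therefore also assume $g_2<0$.

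For $0\le\sigma\le M_{31}$, let
$$M(\sigma)=M-(M_{31}-\sigma)T.$$
This matrix is positive when $\sigma>0$, and by Step 1, $G$ is also a gradient of $f$ there. Let $x,y$ be the first two columns of $M(0)$. Then $x_3=0$, while $x_1,x_2,y_3>0$.

Define a vector $d$ by
$$d_1=g_2-g_1+2\eta,\qquad d_2=\eta,\qquad d_l=-|g_l|\quad(l>3),$$
with $d_3$ to be chosen, and put $d'=d+g$. Then $d'_1=g_2+2\eta$, $d'_2=g_2+\eta$, and $d'_l\le0$ for $l>3$. For small $\eta>0$ we get
$$d_1<0<d_2,\qquad d\cdot x<0,\qquad d'\cdot x<0,$$
whatever $d_3$ is. Choose $d_3$ so large that $d\cdot y>0$ and $d'\cdot y>0$.

Modify the 0-1 loss by setting
$$L_{12}=-\kappa d_1,\qquad L_{21}=\kappa d_2,\qquad L_{l1}=1+\kappa d_l\quad(l\ge3),$$
and put $L'=L+\kappa G$. For small $\kappa>0$, $L$ is a loss, and
$$L_1-L_2=\kappa d,\qquad L'_1-L'_2=\kappa d'.$$

At $\kappa=0$, labels 1 and 2 both cost $\|t\|_1-t_1-t_2$, and a label $l\ge3$ costs $\|t\|_1-t_l$. The matrix $M(0)$ inherits the diagonal dominance of $M$. So, for small $\kappa$ and under both $L$ and $L'$, each column $l\ge3$ of $M(0)$ lies in cell $l$, while labels 1 and 2 are both cheaper than all others on $x$ and $y$. The four inner products above then put $x$ in cell 1 and $y$ in cell 2.

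All these strict inequalities persist for $M(\sigma)$ with small $\sigma>0$. Thus $L$ and $L'$ support $M(\sigma)$. Labels 1 and 2 are adjacent under $L'$, because they tie somewhere on the segment between its first two columns. Finally,
$$(L'_1-L'_2)\cdot(e_1-e_2)=\kappa\eta>0.$$
Lemmas 2 and 1 with (T2) give a contradiction. Hence the derivative of $f$ in direction $S$ vanishes on $U$, and by analyticity on $\mathcal M^+$.

**Step 3: these trades generate all others.** The matrices with zero row and column sums are spanned by $(e_i-e_n)(e_j-e_n)^\top$ with $i,j<n$. For $i=j$ this matrix equals $-(E^{in}+E^{ni})$. For $i\ne j$ it equals
$$(E^{ij}+E^{jn}+E^{ni})-(E^{in}+E^{ni})-(E^{jn}+E^{nj}).$$
So $f$ is constant in every direction that preserves row and column sums. Since $\mathcal M^+$ is convex, $f$ depends there only on these sums. ∎

The theorem covers recall, precision, accuracy, $F$-scores, the Matthews coefficient, and any finite list of them. For groups with equal base rates, it says that **every analytic parity requirement that is safe from cherry-picking is implied by Demographic Parity**.

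## 8 When the Loss Is Given

So far the loss was allowed to depend on the statistic. We now prescribe it.

Fix positive base rates $p$. Assume that, on the matrices with row sums $p$, $F$ agrees near the error-free matrix $\operatorname{diag}(p)$ with a $C^1$ function. Adding a constant to a row of a gradient gives another gradient, so we normalize gradients to have zero diagonal. Let $W$ be the space spanned by the gradients of the coordinates of $F$ at $\operatorname{diag}(p)$. We call $\dim W$ the *rank* of $F$. It counts the independent statistics being equalized.

**Lemma 5.** Let $L$ be a loss. Suppose that $L+W$ contains an $(i,j)$-blind loss $L^0$ with $L^0_{kj}>L^0_{ki}$ for some $k\ne i,j$. Then $F$ forces levelling down under $L$.

*Proof.* See the Appendix.

A *tie point* of $L$ is a positive vector for which all labels cost the same. Every loss near the 0-1 loss has one, obtained by solving $L^\top c=(1,\dots,1)^\top$.

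**Theorem 3.** Let $n\ge3$, and let $F$ have rank at least $n$. There are finitely many hyperplanes in the space of zero-diagonal matrices such that $F$ forces levelling down under every loss that has a tie point and lies on none of them.

*Proof.* Let $Z$ be the space of zero-diagonal matrices. Consider the hyperplanes $\{K\in Z:K_{ab}=K_{ab'}\}$ with $b\ne b'$. The choice $b'=a$ gives $\{K_{ab}=0\}$. For each intersection $H$ of these hyperplanes with $W+H\ne Z$, exclude a hyperplane containing $W+H$. Let $L$ be a remaining loss with tie point $c$.

Requiring $G_1\cdot c=\dots=G_n\cdot c$ imposes $n-1$ linear conditions, so some nonzero $G\in W$ satisfies them. Choose its sign so that it has a negative entry. Move from $L$ in direction $G$ until an off-diagonal entry first vanishes. This gives a nonnegative $L^*\in L+W$ with tie point $c$ and with $L^*_{ij}=0$ for some $i\neq j$.

The vector $L^*_j-L^*_i$ is orthogonal to $c$. Its $i$-th coordinate is zero and its $j$-th is nonpositive. Hence $L^*_{kj}\ge L^*_{ki}$ for some $k\ne i,j$.

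Let $H$ be the intersection of those hyperplanes $\{K_{ab}=K_{ab'}\}$ that contain $L^*$. Since $L\in W+H$ was not excluded, $W+H=Z$. Let $K\in Z$ have $K_{ij}=0$, $K_{kj}=2$, and all other off-diagonal entries equal to 1. Choose $G'\in W$ with $G'-K\in H$, and put $L^0=L^*+\varepsilon G'$ for small $\varepsilon>0$.

Strict inequalities between entries of $L^*$ persist in $L^0$. If two entries in a row of $L^*$ are equal, their difference in $L^0$ is $\varepsilon$ times their difference in $K$. So $L^0$ is an $(i,j)$-blind loss with $L^0_{kj}>L^0_{ki}$, and Lemma 5 applies. ∎

The per-class recalls, precisions, false positive rates and $F_1$ scores each have rank $n$. Up to scale, their gradients are the off-diagonal indicators of row $i$, of column $i$, or of both together. Demographic Parity, which equalizes all selection rates, has rank $n-1$. The next theorem therefore shows that the threshold $n$ is sharp.

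**Theorem 4.** Let $F$ be the vector of selection rates. If $L_{kj}\le L_{ki}+L_{ij}$ for all $i,j,k$, then no solution of any fairness problem with loss $L$ levels down. Otherwise, $F$ forces levelling down under $L$.

*Proof.* Assume the triangle inequality, and suppose that a solution levels down on a group where its matrix is $M$. Some model on that group has matrix $M'=M-\sum_{i\ne j}c_{ij}E^{ij}$, with $c_{ij}\ge0$ not all zero.

In this second model, relabel as $j$ a uniformly random mass $c_{ij}$ of the people labelled $i$, for all $i\ne j$ at once. This is possible because $\sum_jc_{ij}\le M'_{ii}$, and it restores the selection rates of $M$. Whenever $c_{ij}>0$, the vector $m=M'_i/\|M'_i\|_1$ is positive by aleatoric uncertainty, and the relabelling costs
$$c_{ij}\sum_km_k(L_{kj}-L_{ki})<c_{ij}L_{ij}.$$
The inequality is strict because of the term $k=j$. The total cost is thus less than $\langle L,M-M'\rangle$. We have lowered the risk without changing $F$, a contradiction.

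Now suppose that the triangle inequality fails. View $L$ as the edge lengths of a complete directed graph. Among pairs with $L_{kj}>\operatorname{dist}(k,j)$, choose one with the smallest distance. Take a shortest path from $k$ to $j$ with as many edges as possible, and let $(i,j)$ be its last edge, so that $i\neq k$. Minimality gives $L_{ki}=\operatorname{dist}(k,i)$, and hence
$$L_{kj}>L_{ki}+L_{ij}.$$
By the choice of the path, the edge $(i,j)$ is the unique shortest path from $i$ to $j$.

Shorten all other edges by an $\varepsilon>0$ small enough that this remains true and all lengths stay positive. Let $\varphi_a$ be the new distance from $a$ to $j$, and put
$$L^0_{ab}=L_{ab}+\varphi_b-\varphi_a.$$
Then $L^0-L$ is the normalized gradient of $\sum_{a,b}\varphi_bM_{ab}$, so it lies in $W$. We have $L^0_{ij}=0$, and all other off-diagonal entries are at least $\varepsilon$. Also $L^0_{kj}-L^0_{ki}=L_{kj}-L_{ki}-L_{ij}>0$. Lemma 5 applies. ∎

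## 9 Conclusions, Future Work and Limitations

With two labels, choosing the right parity measure is enough to avoid deliberate errors. With three or more, no useful parity measure on confusion matrices gives this guarantee, and among analytic measures only quotas prevent cherry-picking. Better scores do not help, since all our models have access to the true conditional probabilities. A guarantee has to come from an explicit restriction on the models, or from matching the measure to the loss as in Theorem 4.

The theorems have limits. They produce open sets of bad instances for large penalty weights, but they do not say how common these instances are or how many people are affected. Example 1 shows only that an entire group can be. Our statistics depend on the confusion matrix alone, while [1] also allows dependence on the set of achievable performances. Levelling down may also be an accepted price of a policy: under the squared loss, Demographic Parity forces it but never cherry-picks.

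Two questions remain open. We do not know whether Theorem 2 has an analogue for merely continuous statistics, or whether Theorem 3 has an analogue for cherry-picking.

## References

1. M. Favier, T. Calders. Cherry on the cake: fairness is NOT an optimization problem. *Machine Learning*, 2025. Numbering follows arXiv:2406.16606.
2. M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
3. S. Corbett-Davies, E. Pierson, A. Feller, S. Goel, A. Huq. Algorithmic decision making and the cost of fairness. *KDD*, 2017.
4. A. K. Menon, R. C. Williamson. The cost of fairness in binary classification. *FAT\**, 2018.
5. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
6. C. Denis, R. Elie, M. Hebiri, F. Hu. Fairness guarantee in multi-class classification. arXiv:2109.13642.
7. R. Xian, L. Yin, H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.
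8. L. Zhang, Y. Li, X. Feng, J. Zhang, F. Yu, C. Chen. Demystifying the optimal fair classifier in multi-class classification. *ICML*, 2026. arXiv:2606.00656.
9. D. Zietlow et al. Leveling down in computer vision: Pareto inefficiencies in fair deep classifiers. *CVPR*, 2022.
10. B. Mittelstadt, S. Wachter, C. Russell. The unfairness of fair machine learning: levelling down and strict egalitarianism by default. arXiv:2302.02404.
11. S. Corbett-Davies, J. D. Gaebler, H. Nilforoshan, R. Shroff, S. Goel. The measure and mismeasure of fairness. *JMLR*, 2023.
12. L. Kaplow, S. Shavell. Any non-welfarist method of policy assessment violates the Pareto principle. *Journal of Political Economy*, 2001.
13. J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.
14. A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.
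15. J. Baumann, A. Hannák, C. Heitz. Enforcing group fairness in algorithmic decision making: utility maximization under sufficiency. *FAccT*, 2022.
16. X. Zeng, E. Dobriban, G. Cheng. Fair Bayes-optimal classifiers under predictive parity. arXiv:2205.07182.
17. E. Benger, K. Ligett. Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. *ICML*, 2026. arXiv:2602.07285.
18. M. Wilms, C. Heitz. Fairness vs performance: characterizing the Pareto frontier of algorithmic decision systems. *FAccT*, 2026. arXiv:2605.10604.
19. L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. arXiv:2209.07463.
20. D. Weller. Fair division of a measurable space. *Journal of Mathematical Economics*, 1985.
21. J. B. Barbanel. *The Geometry of Efficient Fair Division*. Cambridge University Press, 2005.
22. D. Bergemann, S. Morris. Information design: a unified perspective. *Journal of Economic Literature*, 2019.

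## Appendix

**Proof of Lemma 1.** The models of an instance form a weakly compact set, on which the confusion matrices are continuous.

Allowing a transfer is a weakly open condition on $\nu_A$. Indeed, if $v\in\operatorname{int}(\Gamma_j-\Gamma_k)$, then $v$ is interior to a full-dimensional simplex with vertices in $\Gamma_j-\Gamma_k$. By $L^1$ approximation, we can take the functions $h$ defining these vertices to be continuous. The vertices then depend continuously on $\nu_A$. So the set $\mathcal O$ of pairs of laws allowing all listed transfers is open.

Let $\mathcal K$ be the compact set of models with risk at most $r$. The reference has objective $r$, so models outside $\mathcal K$ are not solutions. By (a), the gap $\|F(M^A)-F(M^B)\|$ is continuous on $\mathcal K$. Hence solutions exist for every $\lambda\le\infty$.

By (b), the gap is positive on the compact set $\mathcal K\setminus\mathcal O$, so it is at least some $\gamma>0$ there. Risks are nonnegative. Therefore, for $\lambda>r/\gamma$, every model with objective at most $r$ lies in $\mathcal O$.

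Fix such a finite $\lambda$, and take a sequence of instances converging to the given one. Couple their group distributions to the original ones so that the expected distance tends to zero. Label each individual as the reference labels their partner. The resulting models have objectives $r_\ell\to r$.

Consider models of the $\ell$-th instance with risk at most $r_\ell$. Every subsequential limit of such models lies in $\mathcal K$. So, for large $\ell$, all of them have positive confusion matrices, and solutions exist as before. Every subsequential limit of solutions has objective at most $r$, and hence lies in $\mathcal O$. Since $\mathcal O$ is open, all solutions lie in $\mathcal O$ for large $\ell$. ∎

**Proof of Lemma 2.** Consider a listed transfer of $v$ from $j$ to $k$, and let $b$ be a positive vector witnessing adjacency. Write $v=v^{(1)}+\dots+v^{(n)}$, where the $v^{(a)}$ form a basis and are so close to $v/n$ that $(L'_k-L'_j)\cdot v^{(a)}>0$.

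For small $\eta>0$, the vectors $b+\eta v^{(a)}$ and $b-\eta v^{(a)}$ are positive and lie in cells $j$ and $k$ of $L'$ respectively. If they belong to $\Gamma_j$ and $\Gamma_k$ respectively, then every $v^{(a)}$ belongs to $\Gamma_j-\Gamma_k$, and the transfer is allowed. Collect these vectors over all listed transfers, and let $V_j$ be the set of those in cell $j$. For condition (b), it suffices to ensure that $V_j\subset\Gamma_j$ for all $j$.

Choose $\pi>0$ so small that
$$L''=L-\frac{\pi}{1-\pi}\,G$$
supports $M$. The blocks of $B$ are the columns of $M$. For each $j$, group $A$ has the *small* blocks $\varepsilon u$ with $u\in V_j$, and the block $M_j-\varepsilon\sum_{u\in V_j}u$. Call every block that is not small *large*. The reference gives each block the label of its column, so both of its matrices equal $M$ and its risk is $r=\langle L,M\rangle$.

Take any model with risk at most $r$. The estimates below are uniform over such models as $\varepsilon\to0$. Since $L$ supports $M$, relabelling a fraction $\theta$ of a large block increases the risk by at least a fixed positive multiple of $\theta$. Relabelling small blocks saves at most $O(\varepsilon)$. So only $O(\varepsilon)$ of each large block is relabelled, and
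$$M^A=M+O(\varepsilon),\qquad M^B=M+O(\varepsilon).$$
This proves (a).

If the model is also fair, then $f(M^A)=f(M^B)$, and so $\langle G,M^A-M^B\rangle=o(\varepsilon)$. Therefore
$$
\pi\langle L',M^A-M\rangle+(1-\pi)\langle L'',M^B-M\rangle
=(\text{risk}-r)+\pi\langle G,M^A-M^B\rangle\le o(\varepsilon).
$$
The reference gives every block of $A$ its cheapest label under $L'$, and every block of $B$ its cheapest label under $L''$. Each block thus contributes a nonnegative amount to the left side. Relabelling a fraction $\theta$ of a small block contributes at least a fixed positive multiple of $\varepsilon\theta$, so $\theta=o(1)$.

For small $\varepsilon$, a positive fraction of every small block therefore keeps its reference label. This gives $V_j\subset\Gamma_j$ and proves (b). ∎

**Proof of Lemma 5.** Let $f$ be a linear combination of the coordinates of $F$ whose normalized gradient at $\operatorname{diag}(p)$ is $G=L^0-L$. Note that $G_{ij}=-L_{ij}<0$.

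Let $M^\eta$ have row sums $p$, entry $(k,i)$ equal to $\eta$, and all other off-diagonal entries equal to $\eta^2$. As $\eta\to0$, the normalized gradient $G^\eta$ of $f$ at $M^\eta$ tends to $G$. Put
$$\kappa_\eta=-L_{ij}/G^\eta_{ij},\qquad L^\eta=L+\kappa_\eta G^\eta.$$
Then $L^\eta\to L^0$, and $L^\eta$ is an $(i,j)$-blind loss for small $\eta$.

For small $\eta$, both $L$ and $L^\eta$ support $M^\eta$. Since $M^\eta\to\operatorname{diag}(p)$, the only inequality that needs checking is
$$(L^\eta_j-L^\eta_i)\cdot M^\eta_i=\eta\,(L^\eta_{kj}-L^\eta_{ki})+O(\eta^2)>0.$$

Fix such a small $\eta$. Coordinates $i,j,k$ of $L^\eta_j-L^\eta_i$ are zero, negative and positive respectively. So this vector is orthogonal to some positive $b$. For large $\tau$, the vector $b+\tau e_i$ shows that $i$ and $j$ are adjacent under $L^\eta$.

Take $\kappa$ slightly larger than $\kappa_\eta$, and put $L'=L+\kappa G^\eta$. Support and adjacency persist, and now
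$$(L'_i-L'_j)\cdot e_i=-L'_{ij}>0.$$
Lemma 2 applied to $\kappa f$, Lemma 1 and (T1) give the claim. ∎
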